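# Minimax Inequalities with Boundedly Many Strategies for Concave-Convex Vector-Valued and Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a continuous cone concave-convex mapping from a product of compact convex sets into the unit ball of $R^d$, and let $\xi$ be a monotone 1-Lipschitz scalarization, not assumed convex. For $d\ge2$ the minimax equality for $\xi\circ f$ may fail. We prove that it is restored up to $\varepsilon$ by randomizing over $N$ points, where $N$ depends only on $d$ and $\varepsilon$. This follows from an approximate saddle inequality in the cone order which does not involve $\xi$. For every closed convex pointed cone with nonempty interior in $R^d$, $d\ge 2$, the least admissible $N$ is a tower of twos of height $\Theta(1/\varepsilon)$ as $\varepsilon\to0$. The lower bound already holds for products of two bilinear forms on simplices. A uniform bound is also obtained for concave-convex set-valued mappings whose compact values lie in a fixed compact subset of a Hausdorff topological vector space.

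**Keywords:** Minimax inequality, set-valued mapping, nonlinear scalarization, finitely supported strategy, regularity lemma.

## 1 INTRODUCTION

In what follows, $X_0$ and $Z_0$ are nonempty convex subsets of real Hausdorff topological vector spaces. A third such space $V\neq\{0\}$ is ordered by a closed convex pointed cone $S$ with interior points, and $y\le y'$ means $y'-y\in S$. When $V=R^d$, we write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. We put
$$\mathrm{tow}(0)=1,\qquad \mathrm{tow}(j+1)=2^{\mathrm{tow}(j)},\qquad \log^*n=\min\{j\ge0\mid \mathrm{tow}(j)\ge n\}.$$

**Definition 1.1**

(i) *A mapping $F:X_0\times Z_0\to2^V$ with nonempty values is $S$-concave-convex if, for all points and all $l\in[0,1]$,*
$$lF(x_1,z)+(1-l)F(x_2,z)\subset F(lx_1+(1-l)x_2,z)-S,$$
$$F(x,lz_1+(1-l)z_2)\subset lF(x,z_1)+(1-l)F(x,z_2)-S.$$
*For a single-valued mapping these are the usual $S$-concavity in $x$ and $S$-convexity in $z$.*

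(ii) *A function $\xi:V\to R$ is monotone if $y\le y'$ implies $\xi(y)\le\xi(y')$.*

**Definition 1.2** *A lottery is a finitely supported probability measure. Let $\mathcal L_N(X_0)$ be the set of lotteries on $X_0$ with at most $N$ atoms, $1\le N\le\infty$. For a bounded function $\varphi:X_0\times Z_0\to R$, set*
$$v_N^-(\varphi)=\sup_{\mu\in\mathcal L_N(X_0)}\ \inf_{z\in Z_0}\int\varphi(x,z)\,d\mu(x),\qquad v_N^+(\varphi)=\inf_{\nu\in\mathcal L_N(Z_0)}\ \sup_{x\in X_0}\int\varphi(x,z)\,d\nu(z).$$
*The number $\gamma_N(\varphi)=v_N^+(\varphi)-v_N^-(\varphi)$ is called the minimax gap of order $N$.*

We always have $v_N^-\le v_\infty^-\le v_\infty^+\le v_N^+$. The classical minimax theorem [4, 16] says that $\gamma_1(\varphi)=0$ for continuous quasiconcave-quasiconvex functions on compact convex sets. It therefore covers every continuous monotone function of a real concave-convex payoff.

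Vector analogues have been sought for a long time (see, e.g., [5, 6, 14, 18], and [10] for matrix games). Ferro [5, 6] obtained an inclusion between the max-min and min-max sets when $f$ is properly quasiconcave in $x$ and satisfies a further inclusion hypothesis. Li, Chen, Teo and Yang [12] treated set-valued mappings. Their method is to compose the mapping with Gerstewitz's function and apply a scalar minimax equality. Proper quasiconcavity is what keeps the composition quasiconcave, and even the linear mapping $x\mapsto(x,-x)$ lacks this property. Without it the scalar equality breaks down.

**Example 1.1** Let $X_0=Z_0=[0,1]$, $S=R^2_+$, $f(x,z)=(x-z,z-x)$ and $\xi(y)=\max\{y_1,y_2\}$. Then $\xi(f(x,z))=|x-z|$, so $v_1^-=0$ and $v_1^+=1/2$.

Randomization closes the gap for any continuous payoff on compact sets, convex or not. For games with nonlinear utilities of vector payoffs, lotteries on the convex strategy sets were studied by Röpke et al. [15], who proved that equilibria exist. The known bounds on the number of atoms grow with the game. They depend on the dimension for convex payoffs [3], on the rank for separable payoffs [17], and on the logarithm of the size for matrix games [1, 13].

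We ask how much of the classical theorem survives for concave-convex vector payoffs under an arbitrary monotone scalarization. For $V=R^d$, let $\Gamma_S(N)$ be the supremum of $\gamma_N(\xi\circ f)$ over all compact convex $X_0,Z_0$, all continuous $S$-concave-convex $f:X_0\times Z_0\to B$, and all monotone 1-Lipschitz $\xi$. Thus $\Gamma_S(1)=0$ when $d=1$. Our main result is that, for every $d\ge2$ and every $S$, there is $c_S>0$ such that
$$\frac{c_S}{\log^*N}\le\Gamma_S(N)\le\frac{16}{\log^*N}\qquad\text{for all sufficiently large }N.\tag{1}$$
So an approximate minimax theorem holds uniformly over all games and all such scalarizations, and the number of points it requires is a tower of height $\Theta(1/\varepsilon)$.

The upper bound comes from a vector form of the saddle inequality $f(x,z^*)\le f(x^*,z)$ (Theorem 3.1). It extends to set-valued mappings (Theorem 3.3), without proper quasiconcavity and without hypothesis (H) of [12]. We do use cone convexity, where [12] asks only for natural quasiconvexity, so the two sets of assumptions are not comparable. The sharp rate (1) concerns single-valued mappings into $R^d$.

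We need the following standard form of Ville's theorem.

**Lemma 1.1** *If $X_0$ and $Z_0$ are compact and $\varphi$ is continuous, then $v_\infty^-(\varphi)=v_\infty^+(\varphi)$.*

**Proof.** Given $\delta>0$, compactness provides finite sets $X'\subset X_0$ and $Z'\subset Z_0$ such that every $\varphi(x,\cdot)$ is uniformly within $\delta$ of some $\varphi(x',\cdot)$, $x'\in X'$, and likewise in the other variable. Optimal strategies of the matrix game on $X'\times Z'$ show that $v_\infty^+-v_\infty^-\le2\delta$. $\square$

Section 2 collects facts on monotone functions and proves a regularity lemma for convex sets. Section 3 contains the minimax theorems, and Section 4 the lower bounds.

## 2 MONOTONE FUNCTIONS AND CONVEX SETS OF MAPPINGS

**Definition 2.1** *Let $k\in \mathrm{int}\,S$. A function $\xi:V\to R$ is $k$-nonexpansive if*
$$y'\le y+tk,\quad t\ge0\quad\Longrightarrow\quad\xi(y')\le\xi(y)+t.$$

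Such a function is monotone. It is also continuous, because $(k-S)\cap(S-k)$ is a neighborhood of zero. Examples are Gerstewitz's functions [8]
$$\xi_{ka}(y)=\min\{t\in R\mid y\in a+tk-S\},$$
together with all finite combinations of them by maxima and minima.

**Remark 2.1** If $\xi:R^d\to R$ is monotone and 1-Lipschitz, then
$$\xi(y')\le\xi(y)+\mathrm{dist}(y-y',S).\tag{2}$$
Indeed, $\xi(y')\le\xi(y'+s)\le\xi(y)+|y-y'-s|$ for every $s\in S$.

The roles of the two variables are exchanged by passing to
$$\tilde f(z,x)=-f(x,z),\qquad\tilde\xi(y)=-\xi(-y).\tag{3}$$
This preserves $S$-concave-convexity of a single-valued $f$, monotonicity, the Lipschitz constant and the gap $\gamma_N(\xi\circ f)$.

For positive integers $d$ and $T$, define
$$N_d(T)=\mathrm{tow}\big(3T+\log^*((10dT)^d)\big).$$
Let $\mu$ be a lottery with support $\Omega$. We denote the norm and inner product of $L^2(\mu;R^d)$ by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The conditional expectation with respect to a partition of $\Omega$ replaces a mapping by its $\mu$-average on each part, and is an orthogonal projection.

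**Lemma 2.1** *Let $K$ be a nonempty convex set of mappings $\Omega\to B$, and let $T$ be a positive integer. There exist successively finer partitions $\Pi_1,\dots,\Pi_T$ of $\Omega$, with conditional expectations $E_1,\dots,E_T$, and a set $K'\subset K$ such that:*

(i) $|\Pi_T|\le N_d(T)$ *and* $|K'|\le N_d(T)$;

(ii) *for every $g\in K$ there is $g'\in K'$ with $\|Ag-g'\|\le2/T$, where $A=(E_1+\dots+E_T)/T$.*

**Proof.** Put $\delta=1/(4T)$ and divide $R^d$ into half-open cubes of side $\delta/\sqrt d$. Each cube is convex and has diameter $\delta$. At most $(8T\sqrt d+2)^d\le q:=(10dT)^d$ of them meet $B$.

Let $\Pi_1=\{\Omega\}$, and suppose that $\Pi_t$ has been defined, $t\le T$. Place $g,h\in K$ in the same *$t$-class* if $E_tg(\omega)$ and $E_th(\omega)$ lie in the same cube for every $\omega$. There are at most $q^{|\Pi_t|}$ classes, and each is convex. For a $t$-class $C$, let $g_C$ be the element of least norm in the closure of $C$. It takes its values in $B$. Define $\Pi_{t+1}$ by splitting the parts of $\Pi_t$ according to the cubes that contain $g_C(\omega)$, for all $t$-classes $C$. Then
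$$|\Pi_{t+1}|\le|\Pi_t|\,q^{\,q^{|\Pi_t|}}.\tag{4}$$

Fix $g\in K$ and write $g_t=g_C$, where $C$ is the $t$-class of $g$. The definition of the classes, the definition of $\Pi_{t+1}$ and the minimality of $g_t$ give, respectively,
$$\|E_tg_t-E_tg\|\le\delta,\qquad\|g_t-E_{t+1}g_t\|\le\delta,\qquad\|g_t\|^2\le\langle g,g_t\rangle.\tag{5}$$
Since $\|g\|\le1$, the last two inequalities imply
$$\|g_t\|^2\le\langle g,E_{t+1}g_t\rangle+\delta=\langle E_{t+1}g,g_t\rangle+\delta\le\tfrac12\|E_{t+1}g\|^2+\tfrac12\|g_t\|^2+\delta.$$
Hence $\|g_t\|^2\le\|E_{t+1}g\|^2+2\delta$. The first inequality in (5) implies $\|E_tg_t\|^2\ge\|E_tg\|^2-2\delta$. Therefore $D_t=(E_{t+1}-E_t)g_t$ satisfies
$$\|D_t\|^2=\|E_{t+1}g_t\|^2-\|E_tg_t\|^2\le\|E_{t+1}g\|^2-\|E_tg\|^2+4\delta.$$
The projections $E_{t+1}-E_t$ have mutually orthogonal ranges, so
$$\Big\|\sum_{t=1}^TD_t\Big\|^2=\sum_{t=1}^T\|D_t\|^2\le1+4\delta T=2.$$
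By (5), $\|g_t-E_tg-D_t\|\le2\delta$. It follows that
$$\Big\|Ag-\frac1T\sum_{t=1}^Tg_t\Big\|\le\frac{\sqrt2}{T}+\frac1{2T}<\frac2T.$$
The averages $\frac1T\sum_tg_t$ belong to the closure of $K$. As $g$ varies, there are at most $q^{T|\Pi_T|}$ of them. Replacing each by a sufficiently close element of $K$, we obtain a set $K'$ satisfying (ii).

It remains to count. Put $b_t=\mathrm{tow}(\log^*q+3(t-1))$, so that $b_t\ge q\ge\max\{10,T\}$. For $b\ge4$ we have $(1+b^b)\log_2b\le b^{b+1}\le2^{b^2}\le2^{2^b}$. Thus
$$b_t^{\,1+b_t^{b_t}}\le b_{t+1}.$$
Induction using (4) gives $|\Pi_t|\le b_t$. Finally, $|K'|\le b_T^{\,b_T^2}\le b_{T+1}=N_d(T)$. $\square$

**Remark 2.2** Telescoping the energies $\|E_tg\|^2$ is the usual device in proofs of Szemerédi's regularity lemma (see [19]). Averaging projections to obtain approximate invariance is familiar from quasicentral approximate units [2]. Here one operator $A$ must serve every element of a set whose metric entropy is not controlled. This is achieved through the least-norm elements $g_C$, and the orthogonality of the corrections $D_t$ yields the rate $1/T$.

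## 3 MINIMAX THEOREMS FOR VECTOR-VALUED AND SET-VALUED MAPPINGS

The first theorem requires neither continuity nor compactness.

**Theorem 3.1** *Let $V=R^d$, let $f:X_0\times Z_0\to B$ be $S$-concave-convex, and let $T$ be a positive integer. For every lottery $\mu$ on $X_0$, with support $\Omega$, there exist mappings $\alpha:\Omega\to X_0$ and $\beta:Z_0\to Z_0$, each taking at most $N_d(T)$ values, such that*
$$\left(\int\mathrm{dist}\big(f(\alpha(x),z)-f(x,\beta(z)),\,S\big)^2\,d\mu(x)\right)^{1/2}\le\frac2T\qquad\forall z\in Z_0.\tag{6}$$

**Proof.** Let $g_z$ be the restriction of $f(\cdot,z)$ to $\Omega$. Apply Lemma 2.1 to $K=\mathrm{co}\{g_z\mid z\in Z_0\}$.

The operator $A$ has the form $Ag(x)=\sum_{x'\in\Omega}w(x,x')g(x')$, where $w(x,\cdot)$ is a probability vector that depends only on the part of $\Pi_T$ containing $x$. Define
$$\alpha(x)=\sum_{x'\in\Omega}w(x,x')\,x'.$$
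This mapping has at most $N_d(T)$ values, and $S$-concavity gives
$$Ag_z(x)\le f(\alpha(x),z).\tag{7}$$

For each $g'\in K'$, fix a representation $g'=\sum_il_ig_{z_i}$ as a convex combination, and put $z(g')=\sum_il_iz_i$. By $S$-convexity,
$$f(x,z(g'))\le g'(x)\qquad\forall x\in\Omega.\tag{8}$$
Given $z\in Z_0$, choose $g'\in K'$ with $\|Ag_z-g'\|\le2/T$, and set $\beta(z)=z(g')$. By (7) and (8),
$$f(\alpha(x),z)-f(x,\beta(z))\in Ag_z(x)-g'(x)+S,$$
and (6) follows. $\square$

**Remark 3.1** If $d=1$ and $(x^*,z^*)$ is a saddle point, the constant mappings $\alpha\equiv x^*$ and $\beta\equiv z^*$ satisfy (6) with no error. Theorem 3.1 replaces the constants by mappings with boundedly many values, at the price of a small mean-square error.

**Theorem 3.2** *Let $f$ and $T$ be as in Theorem 3.1, let $\xi:R^d\to R$ be monotone and 1-Lipschitz, and let $N\ge N_d(T)$. Then*
$$v_N^-(\xi\circ f)\ge v_\infty^-(\xi\circ f)-\frac2T,\qquad v_N^+(\xi\circ f)\le v_\infty^+(\xi\circ f)+\frac2T.\tag{9}$$
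*Furthermore, if $X_0$ and $Z_0$ are compact and $f$ is continuous, then*
$$\inf_{\nu\in\mathcal L_N(Z_0)}\ \max_{x\in X_0}\int\xi(f(x,z))\,d\nu(z)\le\sup_{\mu\in\mathcal L_N(X_0)}\ \min_{z\in Z_0}\int\xi(f(x,z))\,d\mu(x)+\frac4T.\tag{10}$$

**Proof.** Let $\mu$ be any lottery on $X_0$, and take $\alpha,\beta$ from Theorem 3.1. The image $\mu'$ of $\mu$ under $\alpha$ belongs to $\mathcal L_N(X_0)$. By (2), (6) and the Cauchy–Schwarz inequality, for every $z\in Z_0$,
$$\int\xi(f(x,z))\,d\mu'(x)\ge\int\xi(f(x,\beta(z)))\,d\mu(x)-\frac2T\ge\inf_{z'\in Z_0}\int\xi(f(x,z'))\,d\mu(x)-\frac2T.$$
This proves the first inequality in (9). The second follows by (3), and (10) follows from Lemma 1.1. $\square$

Note that the passage from $\mu$ to $\mu'$ is the same for all $\xi$.

**Corollary 3.1** *For all $N$ larger than a number depending only on $d$, we have $\Gamma_S(N)\le16/\log^*N$.*

**Proof.** Let $L=\log^*N$ and $T=\lceil L/4\rceil$. For large $L$ we have $3T+\log^*((10dT)^d)\le L-1$. Hence $N_d(T)\le N$, and (10) applies. $\square$

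Theorem 3.2 also gives an alternative for upper sets that need not be convex.

**Corollary 3.2** *Let $X_0$ and $Z_0$ be compact, and let $f:X_0\times Z_0\to B$ be continuous and $S$-concave-convex. Let $U\subset R^d$ be nonempty with $U+S=U$, and let $p\in[0,1]$, $\varepsilon>0$ and $N=N_d(\lceil4/\varepsilon^2\rceil)$. At least one of the following holds:*

(i) *there is $\nu\in\mathcal L_N(Z_0)$ such that $\nu\{z\mid f(x,z)\in U\}<p$ for all $x\in X_0$;*

(ii) *there is $\mu\in\mathcal L_N(X_0)$ such that $\mu\{x\mid\mathrm{dist}(f(x,z),U)<\varepsilon\}\ge p-\varepsilon$ for all $z\in Z_0$.*

**Proof.** The function $\xi(y)=\max\{0,\varepsilon-\mathrm{dist}(y,U)\}$ is monotone and 1-Lipschitz. If $v_N^+(\xi\circ f)<p\varepsilon$, then (i) holds. Otherwise (10) gives $v_N^-(\xi\circ f)\ge\varepsilon(p-\varepsilon)$. This supremum is attained, by compactness, and a maximizing lottery satisfies (ii). $\square$

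We now turn to set-valued mappings and a general space $V$. Continuity means upper and lower semicontinuity in the usual topological sense.

**Theorem 3.3** *Let $k\in\mathrm{int}\,S$, let $V_0\subset V$ be compact, and let $\varepsilon>0$. There is an integer $N$, depending only on $V_0$, $S$, $k$ and $\varepsilon$, with the following property. Suppose that:*

(i) *$F:X_0\times Z_0\to2^V$ has nonempty compact values contained in $V_0$;*

(ii) *$F$ is $S$-concave-convex.*

*Then, for every lottery $\mu$ on $X_0$ with support $\Omega$, there are mappings $\alpha:\Omega\to X_0$ and $\beta:Z_0\to Z_0$, each with at most $N$ values, and a function $e:\Omega\times Z_0\to[0,\infty)$ such that, for all $x\in\Omega$ and $z\in Z_0$,*
$$F(x,\beta(z))\subset F(\alpha(x),z)+e(x,z)k-S,\qquad\|e(\cdot,z)\|\le\varepsilon.\tag{11}$$
*Furthermore, if*

(iii) *$X_0$ and $Z_0$ are compact and $F$ is continuous,*

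*then, for every $k$-nonexpansive $\xi$, the function $\varphi(x,z)=\max\xi(F(x,z))$ satisfies*
$$v_N^+(\varphi)\le v_N^-(\varphi)+2\varepsilon.\tag{12}$$

**Proof.** Let $\Lambda$ be the set of continuous linear functionals $u$ with $u\ge0$ on $S$ and $u(k)=1$. Each of them satisfies $|u|\le1$ on the neighborhood $(k-S)\cap(S-k)$ of zero. Hence $\Lambda$ is equicontinuous and is bounded on $V_0$ by some $R_0>0$. Put $\delta=\varepsilon/6$. By the Arzelà–Ascoli theorem there are $u_1,\dots,u_m\in\Lambda$ such that every $u\in\Lambda$ is within $\delta$ of some $u_i$, uniformly on $V_0$. Set
$$T=\lceil4R_0\sqrt m/\varepsilon\rceil,\qquad N=N_m(T).$$

By (ii), the function $h_u(x,z)=\max u(F(x,z))$ is concave in $x$ and convex in $z$ for each $u\in\Lambda$. Thus
$$f=\frac1{R_0\sqrt m}(h_{u_1},\dots,h_{u_m})$$
is an $R^m_+$-concave-convex mapping into the unit ball of $R^m$. Take $\alpha,\beta$ from Theorem 3.1, denote the distance in (6) by $\rho(x,z)$, and put $e=3\delta+R_0\sqrt m\,\rho$. Then $\|e(\cdot,z)\|\le\varepsilon$, and for every $u\in\Lambda$,
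$$h_u(x,\beta(z))\le h_u(\alpha(x),z)+2\delta+R_0\sqrt m\,\rho(x,z)<h_u(\alpha(x),z)+e(x,z).\tag{13}$$

The set $D=F(\alpha(x),z)-S$ has interior points. It is convex, as one sees by taking $x_1=x_2$ in Definition 1.1(i). Suppose that $y\in F(x,\beta(z))$ and $y-e(x,z)k\notin D$. The separation theorem gives a continuous linear functional $u\ne0$ with $u(y-e(x,z)k)\ge\sup u(D)$. Since the supremum is finite, $u\ge0$ on $S$, and hence $u(k)>0$. We may therefore assume that $u\in\Lambda$, which contradicts (13). This proves (11).

By (11), $\varphi(x,\beta(z))\le\varphi(\alpha(x),z)+e(x,z)$. As in Theorem 3.2, we obtain $v_N^-(\varphi)\ge v_\infty^-(\varphi)-\varepsilon$.

Next let $\nu$ be a lottery on $Z_0$, and apply Theorem 3.1 to the mapping $\tilde f$ of (3). The same separation argument gives $\tilde\alpha:\mathrm{supp}\,\nu\to Z_0$, with at most $N$ values, and $\tilde\beta:X_0\to X_0$ such that
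$$F(x,\tilde\alpha(z))\subset F(\tilde\beta(x),z)+\tilde e(x,z)k-S,$$
where $\tilde e\ge0$ and $\int\tilde e(x,z)^2d\nu(z)\le\varepsilon^2$ for every $x$. Hence $v_N^+(\varphi)\le v_\infty^+(\varphi)+\varepsilon$. Under (iii), $\varphi$ is continuous by Berge's maximum theorem, and (12) follows from Lemma 1.1. $\square$

For convex or concave scalarizations, an elementary argument in the spirit of [3] gives far smaller bounds. We record it for comparison with Section 4.

**Proposition 3.1** *Let $X_0$ and $Z_0$ be compact, and let $f:X_0\times Z_0\to B$ be continuous and $S$-concave-convex.*

(i) *If $\xi$ is the maximum of $M$ monotone affine functions, then $\gamma_M(\xi\circ f)=0$.*

(ii) *If $\xi$ is monotone, 1-Lipschitz, and convex or concave on $B$, then $\gamma_N(\xi\circ f)\le6N^{-1/d}$.*

**Proof.** (i) Write $\xi=\max_i\ell_i$ and $\psi_i(z)=\max_x\ell_i(f(x,z))$. The functions $\psi_i$ are convex and continuous. By the classical minimax theorem, there is a probability vector $w$ such that
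$$v_1^+=\min_z\max_i\psi_i(z)=\min_z\sum_iw_i\psi_i(z).$$
The function $\sum_iw_i\ell_i(f(x_i,z))$ is concave in $(x_1,\dots,x_M)$ and convex in $z$. A second application of the theorem gives points $x_i$ for which it is at least $v_1^+$ for all $z$. Thus $v_M^-\ge v_1^+\ge v_M^+$.

(ii) By (3) we may assume that $\xi$ is convex. Since the gap is at most 2, we may also assume that $\delta=3N^{-1/d}\le1$. A maximal $\delta$-separated subset of $\mathrm{int}\,B$ has at most $N$ points. Affine functions supporting $\xi$ at these points are monotone, and their maximum lies between $\xi-2\delta$ and $\xi$ on $B$. Now apply (i). $\square$

In particular, (i) applies to $\xi_{ka}$ when $S$ is polyhedral with $M$ facets. In Example 1.1, two points suffice.

## 4 LOWER BOUNDS

Let $\Delta(\Omega)$ be the simplex of probability vectors on a finite set $\Omega$. For $g:\Omega\to R$ and $x\in\Delta(\Omega)$, write $g(x)=\sum_\omega x(\omega)g(\omega)$. In this section, inner products and norms of functions refer to the uniform measure. The *characters* of $\{-1,1\}^m$ are the products of subsets of the coordinates, and they form an orthonormal basis.

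The use of exponentially many nearly orthogonal sign functions to pass from one scale to the next is due to Gowers [9]; see also [7]. We combine it with a quantity, the expected value of $|x|^2$ on each scale, which a good lottery can decrease only slightly from one scale to the next.

**Lemma 4.1** *Let $\eta>0$, let $m\ge8$ be even, and suppose that $n=2^m$ satisfies $\eta^2\sqrt n\ge4$. Put $M=2^{\sqrt n}-1$. There are functions $g_1,\dots,g_M:\{-1,1\}^m\to\{-1,1\}$ such that:*

(i) *$|\langle g_a,g_b\rangle|\le\eta$ for $a\ne b$, and $|\langle g_a,\chi\rangle|\le\eta$ for every character $\chi$, including the constant one;*

(ii) *$\frac1M\sum_ag_a(x)^2\ge|x|^2-\eta$ for every $x\in\Delta(\{-1,1\}^m)$.*

**Proof.** Choose all values $g_a(\omega)$ independently and uniformly. Consider the inner products in (i) and the numbers $\frac1M\sum_ag_a(\omega)g_a(\omega')$ with $\omega\ne\omega'$. Since $M\ge n$, there are at most $3\cdot4^{\sqrt n}$ such quantities, and each is an average of at least $n$ independent uniform signs. By Hoeffding's inequality [11], each exceeds $\eta$ in absolute value with probability at most $2e^{-\eta^2n/2}\le2e^{-2\sqrt n}$. As $6(4/e^2)^{\sqrt n}<1$, some choice makes all of them at most $\eta$ in absolute value. This gives (i), and expanding the squares gives (ii). $\square$

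**Lemma 4.2** *Let $T$ be a sufficiently large integer and $\eta=1/(20T)$. There are finite sets $\Omega,J$ and bilinear forms $P,Q:\Delta(\Omega)\times\Delta(J)\to[-1,1]$ such that:*

(i) *some lottery $\mu^*$ on $\Delta(\Omega)$ satisfies, for every $z\in\Delta(J)$,*
$$\int P(x,z)\,d\mu^*(x)=0,\qquad\int(P^2-Q^2)(x,z)\,d\mu^*(x)\ge-3\eta;$$

(ii) *for every $\kappa\ge2$ and every lottery $\mu$ on $\Delta(\Omega)$ with at most $\mathrm{tow}(T)$ atoms, there is $z\in\Delta(J)$ such that*
$$\int(\kappa P+P^2-Q^2)(x,z)\,d\mu(x)<-4\eta.$$

**Proof.** Let $m$ be the least even integer with $2^{m/2}\ge4/\eta^2$. Then $m\ge8$ and $m=O(\log T)$, so $m^2\eta\le1/8$ for large $T$. Define
$$m_1=m,\qquad m_{t+1}=2^{m_t/2},\qquad\Omega_t=\{-1,1\}^{m_t},\qquad n_t=2^{m_t}.$$
Thus $n_{t+1}=2^{\sqrt{n_t}}$, and Lemma 4.1 applies to every $\Omega_t$. By induction, $m_t\ge4\,\mathrm{tow}(t)$. Consequently
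$$\eta^2n_T\ge4\sqrt{n_T}\ge\mathrm{tow}(T).\tag{14}$$
Put $\Omega=\Omega_1\times\dots\times\Omega_T$. A function on $\Omega_t$ is regarded as a function on $\Omega$, and $x_t$ denotes the marginal of $x\in\Delta(\Omega)$ on $\Omega_t$.

We call the following pairs $(r,g)$ of functions *links*.

(a) The pairs $(\omega_i,\omega_{i-1})$, $1\le i\le m$, where $\omega_1,\dots,\omega_m$ are the coordinates of $\Omega_1$ and $\omega_0\equiv1$.

(b) For $1\le t<T$, the pairs $(\chi,g_\chi)$, where $\chi$ runs over the $n_{t+1}-1$ nonconstant characters of $\Omega_{t+1}$, and $\chi\mapsto g_\chi$ is a bijection onto the family that Lemma 4.1 provides on $\Omega_t$.

Let $J$ consist of the pairs $(r,g)$ and $(-r,-g)$ for all links, together with the pairs
$$\big(|Y|/n_T-\mathbf 1_Y,\ 0\big),\qquad Y\subset\Omega_T,\quad|Y|\le\eta^2n_T.\tag{15}$$
For $\omega\in\Omega$ and $j\in J$, let $(P(\omega,j),Q(\omega,j))$ be the value of the pair $j$ at $\omega$, and extend $P$ and $Q$ bilinearly.

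To prove (i), let $\mu^*$ be uniform on the vertices of $\Delta(\Omega)$, and enumerate the links as $(r_a,g_a)$. The functions $r_a$ are orthonormal and have mean zero.

We also have $|\langle g_a,g_b\rangle|\le\eta$ for $a\ne b$. For two functions on the same factor, this follows from Lemma 4.1(i) and the orthogonality of $\omega_0,\dots,\omega_{m-1}$. For functions on different factors, the inner product is the product of the means, and at least one mean has absolute value at most $\eta$.

Finally, the first components in (15) have mean zero and norm at most $\eta$. So, for $z\in\Delta(J)$, we can write
$$P(\cdot,z)=\sum_ac_ar_a+h,\qquad Q(\cdot,z)=\sum_ac_ag_a,$$
where $\sum_a|c_a|\le1$, $\|h\|\le\eta$, and $h$ has mean zero. Therefore $P(\cdot,z)$ has mean zero, and
$$\|P(\cdot,z)\|^2\ge\sum_ac_a^2-2\eta,\qquad\|Q(\cdot,z)\|^2\le\sum_ac_a^2+\eta.$$
This proves (i).

To prove (ii), suppose that $\mu$ has at most $\mathrm{tow}(T)$ atoms and that
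$$\int(\kappa P+P^2-Q^2)(x,j)\,d\mu(x)\ge-4\eta\qquad\forall j\in J.\tag{16}$$
Averaging (16) over $(r,g)$ and $(-r,-g)$ yields, for every link,
$$\int r(x)^2\,d\mu(x)\ge\int g(x)^2\,d\mu(x)-4\eta.\tag{17}$$
Put $\sigma_t=\int|x_t|^2\,d\mu(x)$.

For the links (a), inequality (17) gives $\int\omega_i(x)^2d\mu(x)\ge1-4i\eta$. Two independent samples from $x_1$ are distinct with probability $1-|x_1|^2$, and they differ in the $i$th coordinate with probability $(1-\omega_i(x)^2)/2$. Hence
$$\sigma_1\ge1-\sum_{i=1}^m2i\eta\ge1-2m^2\eta\ge\frac34.$$

By Parseval's identity, the mean of $\chi(x)^2$ over the nonconstant characters of $\Omega_{t+1}$ is
$$\frac{n_{t+1}|x_{t+1}|^2-1}{n_{t+1}-1}\le|x_{t+1}|^2.$$
Averaging (17) over the links (b) with index $t$ and using Lemma 4.1(ii), we obtain $\sigma_{t+1}\ge\sigma_t-5\eta$. Thus
$$\sigma_T\ge\frac34-5\eta T=\frac12.\tag{18}$$

For each atom $x$ of $\mu$, choose a point of $\Omega_T$ at which $x_T$ is largest, and let $Y$ be the set of chosen points. Then $x_T(Y)\ge|x_T|^2$ for every atom. By (14), $Y$ defines an element $j$ of the form (15). With $p=|Y|/n_T\le\eta^2$, we have $Q(x,j)=0$, $P(x,j)=p-x_T(Y)$ and $P(x,j)^2\le p+x_T(Y)$. By (18) and $\kappa\ge2$, the integral in (16) is at most
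$$(\kappa+1)\eta^2-\frac{\kappa-1}2\le(\kappa-1)\Big(3\eta^2-\frac12\Big)<-4\eta.$$
This contradicts (16). $\square$

**Theorem 4.1** *For every sufficiently large $N$, there are matrices $G_1,G_2$ of the same size, with entries in $[1/5,1]$, such that the function*
$$\varphi(x,z)=(x^{\top}G_1z)(x^{\top}G_2z)$$
*on the product of the two probability simplices satisfies*
$$\gamma_N(\varphi)\ge\frac1{500\log^*N}.\tag{19}$$
*Furthermore, for every $d\ge2$ and every closed convex pointed cone $S\subset R^d$ with nonempty interior, the lower bound in (1) holds. It is realized by biaffine mappings and a single scalarization independent of $N$.*

**Proof.** Apply Lemma 4.2 with $T=\log^*N$, so that $N\le\mathrm{tow}(T)$. Let $G_1$ and $G_2$ have entries $(3+P+Q)/5$ and $(3+P-Q)/5$. Then
$$25\varphi=9+6P+P^2-Q^2.$$
Part (i) of the lemma gives $v_N^+\ge v_\infty^-\ge(9-3\eta)/25$. Part (ii), with $\kappa=6$, gives $v_N^-\le(9-4\eta)/25$. This proves (19).

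Since $S$ is closed and pointed, its dual cone has interior points. It therefore contains linearly independent vectors $u_1,u_2$. Choose $e_1,e_2\in R^d$ with $u_i\cdot e_j=\delta_{ij}$, rescaling the $u_i$ so that $|e_j|\le1/2$. Let $\psi:R\to(0,2)$ be increasing and 1-Lipschitz, with $\psi(t)=t$ on $[1/5,1]$. Put $c=1/(2|u_1|+2|u_2|)$ and
$$f(x,z)=(x^{\top}G_1z)e_1+(x^{\top}G_2z)e_2,\qquad\xi(y)=c\,\psi(u_1\cdot y)\,\psi(u_2\cdot y).$$
The mapping $f$ is biaffine, hence $S$-concave-convex, and takes its values in $B$. The function $\xi$ is monotone and 1-Lipschitz, and $\xi\circ f=c\varphi$. Thus the lower bound holds with $c_S=c/500$. $\square$

**Remark 4.1** Corollary 3.1 and Theorem 4.1 together prove (1). They also show that, for $d\ge2$, the tower height in Theorem 3.1 has the optimal order. Indeed, if (6) always held with error $\varepsilon$ and at most $N$ values of $\alpha$, the proof of Theorem 3.2 would give $\Gamma_S(N)\le2\varepsilon$.

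Tower-type growth is not peculiar to the product.

**Theorem 4.2** *Let $\xi:R^d\to R$ be of class $C^3$. Suppose that, at some $a\in\mathrm{int}\,B$, the following conditions are satisfied:*

(i) *the Hessian $H$ of $\xi$ is indefinite;*

(ii) *$\nabla\xi(a)\ne0$, and there is $q$ with $\nabla\xi(a)\cdot q=0$ and $H(q,q)\ne0$.*

*Then there is $c>0$ such that, for every sufficiently large $N$, some biaffine mapping $f$ from a product of simplices into $B$ satisfies $\gamma_N(\xi\circ f)\ge c\,(\log^*N)^{-3}$.*

**Proof.** By (3) we may assume that $H(q,q)<0$. The set $\{p\mid H(p,p)>0\}$ is nonempty, open and symmetric, so it contains a vector $p$ with $\nabla\xi(a)\cdot p>0$. Subtracting $(H(p,q)/H(q,q))\,q$ from $p$ preserves both inequalities and makes $H(p,q)=0$. After rescaling, $H(p,p)=2$ and $H(q,q)=-2$.

Take $T=\log^*N$ and $P,Q$ from Lemma 4.2, and put $f=a+\delta(Pp+Qq)$. By Taylor's formula, there is $C\ge1$, independent of $T$, such that for all small $\delta>0$,
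$$\big|\xi\circ f-\xi(a)-\delta^2(\kappa P+P^2-Q^2)\big|\le C\delta^3,\qquad\text{where }\kappa=\frac{\nabla\xi(a)\cdot p}{\delta}.$$
Choose $\delta=\eta/(4C)$. For large $T$, the estimate applies, $f$ maps into $B$, and $\kappa\ge2$. Lemma 4.2 now gives
$$\gamma_N(\xi\circ f)\ge\delta^2\eta-2C\delta^3=\frac{\eta^3}{32C^2}.\qquad\square$$

For a fixed $\xi$, let $\Gamma_{S,\xi}(N)$ be defined as $\Gamma_S(N)$, with the supremum taken only over $X_0$, $Z_0$ and $f$.

**Corollary 4.1** *Let $\xi:R^d\to R$ be monotone, 1-Lipschitz and of class $C^3$. Suppose that its Hessian is nonzero at every point of $\mathrm{int}\,B$, and that condition (ii) of Theorem 4.2 holds on a dense subset of $\mathrm{int}\,B$. Then exactly one of the following holds:*

(i) *$\xi$ is convex or concave on $B$, and $\Gamma_{S,\xi}(N)\le6N^{-1/d}$ for all $N$;*

(ii) *for some $c>0$ and all sufficiently large $N$,*
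$$c\,(\log^*N)^{-3}\le\Gamma_{S,\xi}(N)\le16\,(\log^*N)^{-1}.$$

**Proof.** The points of $\mathrm{int}\,B$ at which the Hessian is positive semidefinite, and those at which it is negative semidefinite, form disjoint relatively closed sets. If these sets cover $\mathrm{int}\,B$, one of them is empty by connectedness, and Proposition 3.1 gives (i). Otherwise the Hessian is indefinite on a nonempty open set. This set contains a point to which Theorem 4.2 applies, and (ii) follows from that theorem and Corollary 3.1. The two estimates are incompatible for large $N$. $\square$
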